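# How to Prove That the Closest Losers Succeed in Error-Driven Phonotactic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An error-driven phonotactic learner only sees licit forms, and yet it must end up rejecting the illicit ones. Magri and Kager (2015b) show that it does so on a velar inventory with [ɣ] but no [x], provided it compares each winner with a closest possible loser. Their proof takes seven lemmas and an external theorem on numbers of updates. This paper gives a self-contained proof from three short lemmas. A fourth lemma covers two losers which the original analysis sets aside.

## 1 Error-driven phonotactic learning and the problem of restrictiveness

The *phonotactics* of a language separates the forms it allows from those it forbids (Chomsky and Halle, 1965). In *Optimality Theory* (Prince and Smolensky, 2004), this separation is induced by a *ranking*, namely a linear order ≫ on a set of *constraints*. Each constraint assigns a number of violations to each *candidate* (u, y), which pairs an underlying form u with a surface form y. *Faithfulness* constraints penalize differences between u and y, while *markedness* constraints look at y alone. One candidate for u *beats* another if it has fewer violations of the highest constraint which tells them apart. A form y is *licit* if some candidate (u, y) beats all other candidates for u.

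A learner who hears y compares the *winner* (y, y) with the *losers* (y, z). The constraints which favor the winner in such a comparison are its *winner-preferrers*, and those which favor the loser are its *loser-preferrers*. Each loser-preferrer yields an *elementary ranking condition* (ERC; Prince, 2002), which demands that it be outranked by some winner-preferrer. The ERCs obtained from all the losers make up the *block* of y.

The learner stores a *ranking vector*, which gives each constraint a numerical value. The vector *satisfies* an ERC if some winner-preferrer has a strictly larger value than the loser-preferrer. A ranking *respects* the vector if it orders the constraints by decreasing value, with ties broken in any way. We study the following *error-driven ranking algorithm* (EDRA).

---

1. Give the faithfulness constraints the value 0 and the markedness constraints a large value θ > 0.
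2. **Repeat** lines 3–5 **until** the blocks of all target licit forms are satisfied:
3. receive a licit form y, and skip lines 4–5 if its block is satisfied;
4. among the unsatisfied ERCs of the block, pick one with the smallest number w of winner-preferrers;
5. promote each of its winner-preferrers by 1/(w+1) and demote its loser-preferrer by 1.

---

The scheme goes back to Tesar and Smolensky (1998) and Boersma (1998), and the promotion amount to Magri (2012). Line 4 is the subroutine of Magri and Kager (2015b; henceforth MK), who point to Riggle (2004) for a related idea.

We say that the ERC picked at line 4 *fires*. The values "when an ERC fires" are always those just before the update. The analysis rests on two immediate properties of the algorithm.

(1) When an ERC fires:

&emsp;a. its loser-preferrer is at least as high as each of its winner-preferrers;

&emsp;b. every ERC of the same block with fewer winner-preferrers is satisfied.

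The EDRA *converges* when it exits the loop. It then accepts every licit form. The problem of *restrictiveness* is to show that it accepts nothing else.

## 2 A test case to evaluate restrictiveness

Restrictiveness is delicate when the target depends on the relative ranking of the faithfulness constraints. That is the case for the inventory [g k ɣ h], which has the voiced velar fricative but lacks the voiceless one (Magri and Kager, 2015a,b). The seven segments in (2) are all candidates of one another.

(2)

| | g | k | ɣ | x | ʔ | ɦ | h |
|---|---|---|---|---|---|---|---|
| dorsal | + | + | + | + | − | − | − |
| voiced | + | − | + | − | − | + | − |
| continuant | − | − | + | + | − | + | + |
| markedness violations | S | none | N, F | N | Q | F, R | H |

The faithfulness constraints D = IDENT[DOR], V = IDENT[VOICE], and C = IDENT[CONT] each penalize a change in one feature. The markedness constraints are N = NODORFRIC, S = NOVOISTOP, F = NOVOIFRIC, H = \*[h], Q = \*[ʔ], and R = \*[ɦ]. Each letter also stands for the current value of its constraint.

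The block of [k] is empty. The other three blocks reduce to (3), where ERCs 1–9 are numbered as in MK.

(3)

| ERC | winner | loser | winner-preferrers | loser-preferrer | promotion |
|---|---|---|---|---|---|
| 1 | g | k | V | S | 1/2 |
| 2 | g | ɣ | C, N, F | S | 1/4 |
| 3 | ɣ | g | C, S | N | 1/3 |
| 4 | ɣ | g | C, S | F | 1/3 |
| 5 | ɣ | k | V, C | N | 1/3 |
| 6 | ɣ | x | V | F | 1/2 |
| 7 | ɣ | h | D, V, H | N | 1/4 |
| 8 | h | k | D, C | H | 1/3 |
| 9 | h | x | D, N | H | 1/3 |
| 10 | g | ɦ | D, C, F, R | S | 1/5 |
| 11 | ɣ | ɦ | D, R | N | 1/3 |
| 12 | h | ʔ | C, Q | H | 1/3 |
| 13 | h | ɦ | V, F, R | H | 1/4 |

Each omitted ERC is a listed ERC of the same block with extra winner-preferrers:

- For the winner [g], the losers [x h ʔ] extend ERC 1.
- For the winner [ɣ], the losers [k h ʔ] extend ERC 6 on F, and [ʔ] extends ERC 5 on N.
- For the winner [h], the losers [g] and [ɣ] extend ERCs 8 and 9, respectively.

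An omitted ERC is satisfied whenever the listed one is, and so it never fires, by (1b). Note also that D, V, C, Q, and R are never demoted.

In MK's analysis of the inventory, /x/ turns into [h], while /ɣ/ cannot turn into [ɦ] and thus survives. The dominance conditions behind this analysis are listed in (4).

(4)

&emsp;a. V, C ≫ S, F, N

&emsp;b. R ≫ N ≫ D, H

&emsp;c. Q ≫ D

Any ranking which satisfies (4) generates exactly [g k ɣ h]. It meets every ERC in (3), so these four segments are licit. The other three lose whatever the underlying form:

- Only N, D, and H distinguish [x] from [h], so [h] beats [x].
- Only R, N, and D distinguish [ɦ] from [ɣ], so [ɣ] beats [ɦ].
- Only Q and D distinguish [ʔ] from [k], so [k] beats [ʔ].

## 3 Motivating a new analysis of the test case

MK's main result (their theorem 2) says that the EDRA succeeds on this inventory for any training sequence, provided θ is large enough. Success means that every ranking which respects the final vector generates the inventory (their section A.7). The crux is the inequality N > D, which no ERC enforces.

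MK set aside ERCs 10–13, taking Q and R to be top ranked. They cut the run into three stages and follow it through seven lemmas. The hardest stage begins when ERC 7 first fires. There they bound the updates by ERC 7 in terms of the updates by ERCs 2 and 9, using a general theorem of Magri (2014). A chain of ten steps then compares D with C.

Besides length, there are two reasons to revisit that proof. First, Q and R start out tied with the other markedness constraints, so that ERC 12, for instance, can in fact fire. Second, MK's appendix computes with the promotion amounts 1/5 for ERC 7 and 1/4 for ERCs 8 and 9, whereas the re-ranking rule gives 1/4 and 1/3. With the latter amounts, the argument of their lemma 3 yields D ≤ θ/4 + 1/3 and that of their lemma 4 yields N ≥ θ/4 − 1. These bounds no longer separate N from D. The proof below works with either set of amounts.

## 4 How to analyze a run without bounding the updates by ERC 7

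ERC 7 promotes D, V, and H in tandem. Let λ be the total amount by which it has promoted each of them so far. We measure heights from this moving baseline, and never need to estimate λ itself. Up to additive constants, we show that

(5) &emsp; D − λ ≤ θ/4 < 4θ/15 ≤ N − λ.

The bound on D holds because D rises by 1/3 for each unit that H falls, and they meet at θ/4. Likewise, V must climb past θ/3 before N can be demoted at all. Both observations are adapted from MK's lemmas 1–3 and 5–6.

The simplification lies in the bound on N. Whenever ERC 7 fires, ERC 5 is already satisfied, so that C > N ≥ V. MK record this fact for the *first* firing of ERC 7, in their (36). We use it for the *latest* firing. The baseline has moved by just one step since then, and C has not fallen. Hence C still stands about θ/3 above the baseline, and it holds N up. This remark replaces MK's lemma 7 together with the external theorem.

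Before ERC 7 has fired, we use the fact that N falls only as C rises, which is the idea of MK's lemma 4. Taking S into account as well lifts the resulting bound from θ/4 to 4θ/15. The appendix carries out this plan and proves the following form of MK's theorem.

**Theorem 1** *Let θ ≥ 400. Train the EDRA on any sequence of forms from [g k ɣ h], with any choices at line 4. It makes at most 8θ + 8 updates, and so converges if each of these forms keeps occurring. Whenever it converges, every ranking which respects the final vector satisfies (4), and thus generates exactly [g k ɣ h]. In MK's setting, where ERCs 10–13 are set aside and Q and R are taken to be top ranked, θ > 95 suffices.*

Some lower bound on θ is necessary. If θ = 1/4, one update by ERC 8 and one by ERC 1 put all the faithfulness constraints on top, and every segment becomes licit.

## 5 Conclusion

The success of the EDRA on the inventory [g k ɣ h] follows from a ceiling on IDENT[DOR] and a floor under NODORFRIC, both valid throughout the run. Once the redundant ERCs are discarded, the preference for close losers is used twice. It makes IDENT[VOICE] rise before NODORFRIC can fall. And it lets ERC 7 fire only when IDENT[CONT] has overtaken IDENT[VOICE]. Because of these two facts, it does not matter how often ERC 7 fires.

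## A Proof of theorem 1

Fix a run. Let α₂, α₁₀, and α₁₁ be the numbers of updates made so far by ERCs 2, 10, and 11, and put b = α₁₀ + α₁₁. In MK's setting b = 0, and all mentions of ERCs 10–13 can be skipped, along with section A.4.

### A.1 Analysis of IDENT[DOR]

ERCs 8 and 9 stop firing once D has passed H. This caps the height of D above the baseline.

**Lemma 1** *At all times, D − λ ≤ θ/4 + 1/3 + b/3.*

*Proof.* Let e be the total amount by which ERCs 8 and 9 have promoted D. They have demoted H by at least 3e. Only ERC 7 promotes H, and only ERCs 7–11 promote D. Hence

(6) &emsp; H ≤ θ + λ − 3e &emsp; and &emsp; λ + e ≤ D ≤ λ + e + b/3.

When ERC 8 or 9 fires, D ≤ H by (1a), so that e ≤ θ/4 by (6). The update adds at most 1/3 to e. Thus e ≤ θ/4 + 1/3 at all times, and the claim follows from (6). ■

### A.2 Analysis of IDENT[VOICE]

ERCs 1 and 6 have V as their only winner-preferrer. They monopolize their blocks until V has passed θ/3.

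**Lemma 2** *When ERC 1 fires, S ≥ θ/3. When ERC 5 or 7 fires, V > θ/3 + λ.*

*Proof.* We first show by induction that, as long as V ≤ θ/3,

(7) &emsp; S ≥ θ − 2V &emsp; and &emsp; F ≥ θ − 2V.

This is true initially. If (7) holds and V ≤ θ/3, then S, F ≥ θ/3 ≥ V, so ERCs 1 and 6 are unsatisfied. By (1b), the next update is made by ERC 1, by ERC 6, or by an ERC in the block of [h]. Each of these preserves (7).

Suppose that ERC 1 fires. If V ≤ θ/3, then S ≥ θ/3 by (7). Otherwise, S ≥ V > θ/3 by (1a).

We have just seen that ERCs 5 and 7 cannot fire while V ≤ θ/3. In particular, λ = 0 when V first exceeds θ/3. Since V − λ never decreases, it exceeds θ/3 from then on. ■

### A.3 Analysis of NODORFRIC

An ERC can demote N only if N is at least as high as its winner-preferrers. The next lemma shows that they are high enough.

**Lemma 3** *At all times, N − λ ≥ 4θ/15 − 5/4 − b/5.*

*Proof.* The inequality holds initially, and its right-hand side never increases. Its left-hand side decreases only through ERCs 3, 5, and 11 (by 1) and ERC 7 (by at most 5/4). It suffices to check the inequality after these updates.

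*Case 1: ERC 5 or 7 fires.* By (1a) and lemma 2, N ≥ V > θ/3 + λ. After the update, N − λ > θ/3 − 5/4.

*Case 2: ERC 3 or 11 fires, and ERC 7 has fired before.* Mark with a prime the values when ERC 7 last fired. By (1a), V′ ≤ N′ and D′ ≤ N′. By (1b), ERCs 5 and 11 were nonetheless satisfied, so C′ > N′ and R′ > N′. With lemma 2, this gives

(8) &emsp; min(C, R) ≥ min(C′, R′) > N′ ≥ V′ > θ/3 + λ′ ≥ θ/3 + λ − 1/4.

The ERC now firing has C or R among its winner-preferrers, so N ≥ min(C, R). After the update, N − λ > θ/3 − 5/4 again.

*Case 3: ERC 3 or 11 fires, and ERC 7 has never fired.* Here λ = 0. If ERC 11 fires, then N ≥ R ≥ θ, and the update leaves N ≥ θ − 1. If ERC 3 fires, we use two inequalities:

(9)

&emsp;a. N + 3C ≥ θ + α₂ − α₁₁

&emsp;b. S ≥ θ/3 − 1 − α₂ − α₁₀

For (9a), the quantity N + 3C starts at θ. By (3), ERC 2 raises it by 1, ERC 11 lowers it by 1, and the only other ERC which lowers it is ERC 7. For (9b), S is at least θ/3 − 1 initially and, by lemma 2, after each update by ERC 1. The only other ERCs which demote S are ERCs 2 and 10.

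By (1a), N ≥ C and N ≥ S. Adding (9a) and (9b) therefore gives

(10) &emsp; 5N ≥ N + 3C + S ≥ 4θ/3 − 1 − b.

After the update, N ≥ 4θ/15 − 6/5 − b/5, which implies the claim. ■

### A.4 An auxiliary result on the glottal losers

The constraints which can be demoted never rise much above their initial value. ERCs 10 and 11 thus soon stop firing. The proof uses an exponential potential, a familiar device in online learning (Littlestone and Warmuth, 1994).

**Lemma 4** *At all times, N, S < θ + 4/3 and b ≤ 7.*

*Proof.* Let Z = 3^N + 3^S + 3^F + 3^H, and consider an update whose loser-preferrer has value ℓ. The demotion subtracts (2/3)·3^ℓ from Z. Of the four constraints in Z, ERC 2 promotes two by 1/4, and any other ERC promotes at most one by at most 1/3. By (1a), the promotions add at most 2(3^(1/4) − 1)·3^ℓ or (3^(1/3) − 1)·3^ℓ, respectively. Both amounts are below (2/3)·3^ℓ.

Hence Z never increases, and Z ≤ 4·3^θ < 3^(θ+4/3). This proves the first claim. Since R ≥ θ + b/5 and 7/5 > 4/3, ERCs 10 and 11 are satisfied for good once b = 7. ■

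### A.5 Combining the bounds

Convergence follows from the usual counting argument (Tesar and Smolensky, 1998; Magri, 2012). The sum N + S + F + H starts at 4θ, and each update in (3) lowers it by at least 1/2. Every ERC has a faithfulness constraint among its winner-preferrers, and the value of that constraint is non-negative. By (1a), no value ever drops below −1. Hence there are at most 8θ + 8 updates. If each licit form keeps occurring, all blocks are satisfied after the last update.

By lemmas 1 and 3, at all times

(11) &emsp; N − D ≥ (θ − 95 − 32b)/60.

In MK's setting, b = 0 and θ > 95, so N > D. The conditions R ≫ N and Q ≫ D hold there by assumption. In the full setting, b ≤ 7 and θ ≥ 400, so N − D ≥ 81/60 > 4/3. By lemma 4, it also follows that D < θ ≤ Q.

The final vector satisfies all the ERCs, and the remaining conditions in (4) can be read off (3):

- Since N > D, ERC 9 gives N > H and ERC 11 gives R > N.
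- Since N > D and N > H, ERC 7 gives V > N.
- ERCs 1 and 6 give V > S and V > F.
- By ERCs 2, 3, and 4, none of S, N, and F attains max(C, S, N, F), so C exceeds all three.

All these inequalities are strict. Every ranking which respects the final vector thus satisfies (4) and, by section 2, generates exactly [g k ɣ h]. ■

*Remark.* The proof only requires the promotion amounts to be at most 1/4 for ERC 7 and at most 1/3 for ERCs 8 and 9. It thus applies unchanged to the amounts 1/5 and 1/4 used in MK's appendix. With those amounts and b = 0, the term 3e in (6) becomes 4e, and lemma 1 improves to D − λ ≤ θ/5 + 1/4. Then θ ≥ 23 suffices, whereas the proof of MK's lemma 4 already needs θ > 25.
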